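# The Price of Sharing Nyström Centers in Distributed Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Nyström regression, the clients can share one set of centers (`DNyström`) or draw their own (DC-NY). Both methods approximate kernel ridge regression, and the guarantees for both stop at its saturation point, the source exponent $r=1$. We show that the two methods separate beyond this point. Suppose that $N$ examples are divided among clients using $q$ independent, uniformly sampled sets of centers. For Matérn-type kernels on closed manifolds, with any smooth positive input density and capacity exponent $\gamma$, the optimally tuned excess risk has exact order

$$N^{-\frac{2r}{2r+\gamma}}+N^{-\frac{2}{2+\gamma}}\,q^{-\frac{\gamma}{2+\gamma}},\qquad 1\le r\le 2,$$

over a polynomial range of client numbers. Shared centers therefore saturate at $r=1$, while private centers are minimax optimal up to $r=2$ once there are sufficiently many clients. The main step shows that averaging over random centers doubles the approximation order of the Nyström projection. With determinantal sampling, private centers reach $r=2$ for every bounded kernel and every input distribution.

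## 1. Introduction

Kernel ridge regression (KRR) is minimax optimal under source and capacity conditions (Caponnetto and De Vito, 2007), but it is expensive on large samples. Two standard remedies are to average estimators trained on disjoint subsets (DKRR; Zhang et al., 2015) and to restrict the estimator to the span of a few Nyström centers (Rudi et al., 2015). They have been combined in two ways. In DC-NY (Yin et al., 2020), each client samples centers from its own data. In `DNyström` (J. Li et al., 2023), one set is sampled from the whole training set and sent to every client.

The theory leaves the choice between these designs unsettled. 1) It gives the same rate for both, so it does not show whether sharing has a statistical cost. 2) It bounds the Nyström error one client at a time, so it cannot detect cancellation between clients. 3) It stops at $r=1$, where KRR itself provably saturates (Y. Li et al., 2023). We therefore ask: *how does the best attainable rate depend on the number of independent sets of centers?*

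### 1.1 Contributions

**1) On the statistical front: the exact price of sharing.** We determine the optimally tuned risk with $q$ sets of centers up to constants (Corollary 12). Within the stated range of client numbers, the minimax rate is attained if and only if $q\gtrsim N^{2(r-1)/(2r+\gamma)}$. Thus DC-NY, with no change to the algorithm, can be polynomially more accurate than every tuning of `DNyström`, DKRR and exact KRR.

**2) On the computational front: fewer centers than any single span allows.** For $1<r\le2$, private centers attain the minimax rate with $N^{\gamma/(2r+\gamma)}$ centers per client. Any estimator in the span of one set of centers needs order $N^{r\gamma/(2r+\gamma)}$ of them, whatever its sampling rule or spectral filter.

**3) On the algorithmic front: arbitrary kernels.** A determinantal rule for the private centers gives the minimax rate for $1\le r\le 2$ under the source and capacity conditions alone (Theorem 13).

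**4) Proof techniques.** We show that the mean of a Gaussian process posterior covariance over random observation points has comparable norms on $L^2$ and on every higher Sobolev space (Lemma 16). The proof moves the centers along measure-preserving flows. It needs neither a symmetry of the kernel nor a formula for the mean projection.

### 1.2 Related Work

**1) Saturation.** Saturation can be avoided by changing the local solver, through spectral filters (Guo, Lin and Zhou, 2017) or bias correction (Guo, Shi and Wu, 2017). Nyström versions of spectral filters are studied by Lin and Cevher (2018) and Wang and Wang (2026). We keep the ridge solver and the plain average.

**2) Averaging random approximations.** Purely random forests are known to have a bias of higher order than their trees (Arlot and Genuer, 2014; Mourtada et al., 2020). Those proofs use the explicit law of a random cell. Ruben et al. (2025) derive a similar gap between bias and variance exponents for random feature ensembles, using deterministic equivalents under a Gaussian universality assumption. These works are the closest precedents for our effect. Ensembles of Nyström matrix approximations go back to Kumar et al. (2009).

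**3) Superconvergence.** Kernel interpolation converges twice as fast at $r=1$ as at $r=1/2$ (Schaback, 2018; Karvonen et al., 2025). Theorem 9 gives a second doubling, which no single set of centers can achieve.

**4) Determinantal sampling.** The mean projection under determinantal sampling has a closed form (Mutný et al., 2020; Dereziński et al., 2020). Schreurs et al. (2020) use it to identify an ensemble of interpolants with KRR. We apply the same identity to a different matrix.

## 2. Distributed Nyström Approximation with $q$ Sets of Centers

The examples $(x_i,y_i)_{i=1}^N$ are i.i.d. from a law $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. We assume $\sigma_0^2\le\operatorname{Var}(y\mid x)\le\sigma^2$, where $\sigma_0>0$ is needed only for lower bounds. The kernel $K$ is measurable, satisfies $K(x,x)\le1$, and has a separable RKHS $\mathcal H$. We write $\|\cdot\|_K$ and $\|\cdot\|_\rho$ for the norms of $\mathcal H$ and $L^2_{\rho_X}$. For a finite set $S$, let $\mathcal H_S=\operatorname{span}\{K_x:x\in S\}$.

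The data are divided into $m$ subsets $D_1,\dots,D_m$ of size $n=N/m$, and $q$ is a divisor of $m$.

**Algorithm 1** (parameters $\lambda\in(0,1]$ and $1\le M\le N/q$)

1. Arrange the clients in $q$ groups of equal size.
2. In each group, independently, sample $M$ of the group's inputs uniformly without replacement. Let $S_j$ be the set sampled by the group of client $j$.
3. Client $j$ computes
$$\widehat f_j=\arg\min_{f\in\mathcal H_{S_j}}\ \frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2. \tag{1}$$
4. Return $\bar f=\frac1m\sum_j\widehat f_j$.

**Remark 1 (Special cases)** The case $q=1$ is `DNyström`, and $q=m$ is DC-NY. Taking $q=1$ and $M=N$ gives DKRR, by the representer theorem. For $M\le n$ and any $q$, training takes $\mathcal O(NM)$ kernel evaluations and $\mathcal O(NM^2)$ operations in total.

## 3. Main Results

We study the expected excess risk $\mathcal R=\mathbb E\|\bar f-f_\rho\|_\rho^2$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $N,m,q,M,\lambda$. Upper bounds depend on $f_\rho$ only through $r$ and $R$ below. Lower bounds for a fixed target may depend on that target.

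**Definition 2 (Effective dimension)** Let $Lg=\int K_xg(x)\,d\rho_X(x)$ on $L^2_{\rho_X}$ and $C=\int K_x\otimes K_x\,d\rho_X(x)$ on $\mathcal H$. Write $L_t=L+tI$ and $C_t=C+tI$. Set $\mathcal N(t)=\operatorname{Tr}(CC_t^{-1})$ and $\mathcal N_\infty(t)=\sup_x\|C_t^{-1/2}K_x\|_K^2$.

**Assumption 3 (Regularity)** $f_\rho=L^rg$ with $1\le r\le2$ and $\|g\|_\rho\le R$.

**Assumption 4 (Capacity)** $\mathcal N(t)\lesssim t^{-\gamma}$ for some $\gamma\in(0,1]$.

**Assumption 5 (Geometry)** $\mathcal X$ is a closed connected smooth Riemannian manifold of dimension $d$, and $\rho_X$ has a smooth positive density. The kernel is continuous, and $L$ is an injective elliptic pseudodifferential operator of order $-\beta$, with $\beta>d$. We set $\gamma=d/\beta$.

Assumption 5 implies Assumption 4. It covers intrinsic Matérn kernels. It also covers Euclidean Matérn kernels of smoothness $\nu$ restricted to an embedded manifold, with $\beta=2\nu+d$. In that case the algorithm needs to know neither the manifold nor the density. Under Assumption 5, the regularity condition says that $f_\rho$ lies in the Sobolev space $W^{r\beta}$.

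### 3.1 Existing Results for Shared Centers

**Proposition 6 (Corollary 13 of J. Li et al., 2023)** *Suppose that the outputs are bounded, $f_\rho=L^rg$ with $0<r\le1$, and $\mathcal N_\infty(t)\lesssim t^{-\gamma}$. Take $\lambda=N^{-1/(2r+\gamma)}$, $M\gtrsim N^{\gamma/(2r+\gamma)}$ and $m\lesssim N^{2r/(2r+\gamma)}$. Then `DNyström` attains the rate $N^{-2r/(2r+\gamma)}$.*

Logarithmic and confidence factors are suppressed here, and we quote the result only for comparison. Its tuning balances $\lambda$ against $M^{-1/\gamma}$. We will take $\lambda$ much smaller, so that the number of centers does the regularizing.

### 3.2 Convergence Rates with Uniform Sampling

By symmetry it suffices to follow client 1, whose index we drop.

**Definition 7** Let $\widetilde f$ solve (1) with the labels replaced by $f_\rho(x)$. Let $\widetilde F$ be the average of these noise-free estimators over the first group. Put $\|h\|_\lambda^2=\|h\|_\rho^2+\lambda\|h\|_K^2$, and let $\Pi_S$ be the projection onto $\mathcal H_S$ that is orthogonal for this norm. Finally, set

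$$f_\lambda=LL_\lambda^{-1}f_\rho,\qquad f_S=\Pi_Sf_\lambda,\qquad b=\mathbb E\widetilde f-f_\rho,\qquad \varepsilon=\lambda+M^{-1/\gamma}.$$

**Lemma 8 (Error decomposition)** *We have*

$$\mathcal R=\underbrace{\frac1m\mathbb E\|\widehat f-\widetilde f\|_\rho^2}_{\text{sample variance}}+\underbrace{\Big(1-\frac1q\Big)\|b\|_\rho^2}_{\text{bias}}+\underbrace{\frac1q\mathbb E\|\widetilde F-f_\rho\|_\rho^2}_{\text{group error}}, \tag{2}$$

$$\max\big\{\|b\|_\rho^2,\ \mathbb E\operatorname{dist}_\rho(f_\rho,\mathcal H_S)^2\big\}\le\mathbb E\|\widetilde F-f_\rho\|_\rho^2\le\mathbb E\|\widetilde f-f_\rho\|_\rho^2. \tag{3}$$

The group error contains the error of one Nyström projection, whereas the bias contains the error of the mean projection. These have different orders.

**Theorem 9 (Averaging doubles the approximation order)** *Let Assumption 5 hold.*

*(a) If $S$ consists of $M$ i.i.d. points from $\rho_X$, then for $0\le\lambda\le1$, $1\le r\le2$ and $h=L^rg$,*
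$$\|h-\mathbb E\,\Pi_Sh\|_\rho\lesssim(\lambda+M^{-1/\gamma})^r\|g\|_\rho .$$

*(b) For every nonzero $h$ in the range of $L$ there is $c_h>0$ such that, for all $M\geq1$ and every set $S$ of at most $M$ points,*
$$\operatorname{dist}_\rho(h,\mathcal H_S)\ge c_hM^{-1/\gamma}.$$

**Theorem 10 (Excess risk at a given tuning)** *Let Assumptions 3 and 5 hold. Let $\lambda\le M^{-1/\gamma}$ and $\theta=\lambda^{-\gamma}\log(2/\lambda)/n$.*

*(a) If $\theta$ is below a sufficiently small constant, then*
$$\mathcal R\lesssim\frac MN+\lambda^2+M^{-2r/\gamma}+\Big(\frac1q+\theta^2\Big)M^{-2/\gamma}.$$

*(b) If $r=2$, $f_\rho\ne0$ and $\theta\le cM^{-1/\gamma}$ for a sufficiently small $c=c(f_\rho)$, then*
$$\mathcal R\asymp\frac MN+\lambda^2+M^{-4/\gamma}+\frac{M^{-2/\gamma}}q .$$

Part (b) applies to infinitely smooth targets as well. In its regime, the exponent $r=2$ therefore cannot be raised.

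### 3.3 The Price of Sharing

The next bound holds for every number of centers, including $M>n$, and for arbitrarily small $\lambda$.

**Theorem 11 (Lower bound for every tuning)** *Let Assumptions 3 and 5 hold, with $f_\rho\ne0$ and $N\ge2$. There is $c>0$ such that, if*
$$m\le c\,N^{\frac2{2+\gamma}}q^{\frac\gamma{2+\gamma}}/\log N,$$
*then for all $1\le M\le N/q$ and all $\lambda\in(0,1]$,*
$$\mathcal R\gtrsim N^{-\frac2{2+\gamma}}q^{-\frac\gamma{2+\gamma}}.$$

For $q=1$, this is the range of $m$ in Proposition 6 at $r=1$, up to the logarithm.

**Corollary 12 (Exact rate)** *Let Assumption 5 hold, let $1\le r\le2$, and let the noise be Gaussian with fixed variance. There is $c>0$ such that, for*
$$q\le m\le c\,N^{\frac{r+1-\gamma(r-1)}{2r+\gamma}}/\log N, \tag{4}$$
*we have*
$$\inf_{M,\lambda}\ \sup_{f_\rho=L^rg,\ \|g\|_\rho\le R}\mathcal R\ \asymp\ N^{-\frac{2r}{2r+\gamma}}+N^{-\frac2{2+\gamma}}q^{-\frac\gamma{2+\gamma}}.$$
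*In this range, the minimax rate is attained if and only if $q\gtrsim N^{2(r-1)/(2r+\gamma)}$.*

The range (4) contains such values of $q$ for large $N$, because $r+1-\gamma(r-1)-2(r-1)\ge1-\gamma>0$. For DC-NY, the corollary gives a *lower* bound on the number of clients needed for optimality.

As an example, take the Laplace kernel on a smooth closed curve and a nonzero target in $W^4$, so that $\gamma=1/2$ and $r=2$. With $m\asymp N^{4/9}$ clients, DC-NY has risk $\mathcal O(N^{-8/9})$ using $N^{1/9}$ centers per client. On the same data, every tuning of `DNyström` has risk $\gtrsim N^{-4/5}$.

### 3.4 Convergence Rates with Data-Dependent Sampling

A different sampling rule removes Assumption 5. Take $q=m$ and $\mu>0$, and let $\mathbf K_j$ be the kernel matrix of $D_j$. In place of step 2, client $j$ selects the index set $J\subseteq\{1,\dots,n\}$ of its centers with

$$\mathbb P(J)\propto\det(\mathbf A_{JJ}),\qquad \mathbf A=\frac{\mathbf K_j^2+n\lambda\mathbf K_j}{(n\mu)^2}. \tag{5}$$

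**Theorem 13 (Arbitrary kernels)** *Let Assumptions 3 and 4 hold. Take $\mu=N^{-1/(2r+\gamma)}$, $\lambda=\mu^r$ and*
$$N^{\frac{2(r-1)}{2r+\gamma}}\lesssim m\lesssim N^{\frac r{2r+\gamma}}.$$
*For large $N$, the rule (5) selects $\mathcal O(N^{\gamma/(2r+\gamma)})$ centers per client in expectation, and $\mathcal R\lesssim N^{-2r/(2r+\gamma)}$.*

Direct sampling from (5) costs $\mathcal O(n^3)$ per client, so the gain in this theorem is purely statistical.

### 3.5 Compared with Related Work

The table concerns $1<r\le2$ under Assumption 5.

| Method | Centers per solver | Excess risk |
|---|---|---|
| KRR (Y. Li et al., 2023) | $N$ | $\gtrsim N^{-2/(2+\gamma)}$ |
| `DNyström` and DKRR (Theorem 11) | any | $\gtrsim N^{-2/(2+\gamma)}$ |
| Spectral filter with leverage scores (Lin and Cevher, 2018) | $N^{r\gamma/(2r+\gamma)}\log N$ | $N^{-2r/(2r+\gamma)}$ |
| DC-NY with uniform sampling (Corollary 12) | $N^{\gamma/(2r+\gamma)}$ | $N^{-2r/(2r+\gamma)}$ |

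By Theorem 9(b), no estimator in a single span can improve the exponent of the center count in the third row. Private centers avoid this barrier, and the total size of the training kernel matrices falls to $N^{1+\gamma/(2r+\gamma)}$. The cost is a larger final model, with $qM$ centers.

Our results are compatible with the experiments of J. Li et al. (2023). Those favor sharing when $M$ is comparable to $n$ or larger, and favor DC-NY for very small $M$. Our gain occurs for smooth targets with $M\ll n$.

## 4. Conclusion

Sharing the centers gives all clients the same Nyström error, which averaging then cannot reduce. Independent centers let these errors cancel, and this moves the saturation point from $r=1$ to $r=2$. Our threshold for the number of independent sets is sharp. We do not claim that the upper limits on $m$ are sharp, and Theorem 11 concerns uniform sampling only. The least smoothness of the input density needed for Theorem 9(a) remains open.

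## Appendix A. Proofs

### A.1 Operators

Under Assumption 5 we use the following standard facts (Taylor, 1981). Distributions are paired with functions by extending $\langle\cdot,\cdot\rangle_\rho$.

- $L^s:W^a\to W^{a+s\beta}$ is an isomorphism for all real $a,s$. This follows from ellipticity for integer $s$, and from interpolation and duality in general.
- $\mathcal H=W^{\beta/2}$ with $\|h\|_K=\|L^{-1/2}h\|_\rho$, and $C$ is the restriction of $L$. Moreover $\delta_x\in W^{-\beta/2}$ and $L\delta_x=K_x$.
- The eigenvalues of $L$ satisfy $s_i\asymp i^{-1/\gamma}$.
- The Gagliardo–Nirenberg inequality $\|h\|_\infty\lesssim\|h\|_\rho^{1-\gamma}\|h\|_K^\gamma$ gives $\mathcal N_\infty(t)\le c_1t^{-\gamma}$.

Let $\widehat C=\frac1n\sum_{x\in D_1}K_x\otimes K_x$, and define

$$\widehat C_t=\widehat C+tI,\qquad \Delta_t=C_t^{-1/2}(\widehat C-C)C_t^{-1/2},\qquad \Omega_t=\{\|\Delta_t\|\le\tfrac12\}.$$

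On $\Omega_t$ we have

$$\tfrac12C_s\preceq\widehat C_s\preceq\tfrac32C_s\qquad\text{for all }s\ge t. \tag{6}$$

Set $\theta_t=t^{-\alpha}\log(2/t)/n$. Here $\alpha=\gamma$ under Assumption 5, and $\alpha=1$ in Section A.4. In both cases $\mathcal N_\infty(t)\lesssim t^{-\alpha}$.

**Lemma 14** *For $t\in(0,1]$ and $n\ge1$, we have $\mathbb E\|\Delta_t\|^2\lesssim\theta_t+\theta_t^2$. There is $c_0\in(0,\frac14]$ such that $\theta_t\le c_0$ implies $\mathbb P(\Omega_t^c)\le\theta_tt^8$.*

**Proof** The operator Bernstein inequality (Rudi et al., 2015, Proposition 8) gives, with probability at least $1-\delta$,
$$\|\Delta_t\|\lesssim u+\sqrt u,\qquad u=t^{-\alpha}\log(2/(t\delta))/n.$$
It is stated for $t\le\|C\|$, and extends to $t\le1$ because $\|\Delta_t\|$ is nonincreasing in $t$. Integrating the tail gives the first claim. For the second, take $\delta=\theta_tt^8$. Then $u\le\theta_t(9+2\log(1/\theta_t))$, which is small when $\theta_t$ is. ■

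### A.2 Estimates for Error Terms

Assumption 5 holds in this subsection, except in Lemma 17(a). The sampled indices are independent of the data, so $S$ consists of $M$ i.i.d. points from $\rho_X$.

#### A.2.1 Estimate for Nyström error

The first lemma adapts the golfing scheme of Gross (2011) to avoid a logarithmic loss.

**Lemma 15** *For $w\in\mathcal H$, we have $\mathbb E\|(I-\Pi_S)C^{1/2}w\|_\lambda^2\lesssim\varepsilon^2\|w\|_K^2$. Equivalently, $\mathbb E\|(I-\Pi_S)Lg\|_\lambda^2\lesssim\varepsilon^2\|g\|_\rho^2$ for $g\in L^2_{\rho_X}$.*

**Proof** Put $t_\ell=2^\ell A\varepsilon$, and let $p\geq0$ be the first index with $t_p\ge1$. For $\ell<p$, let $k_\ell=\lceil16c_1t_\ell^{-\gamma}\rceil$. Then $\sum_{\ell<p}k_\ell\lesssim A^{-\gamma}M$. So for a large constant $A\geq 1$, the set $S$ contains disjoint batches of these sizes. Let $\widehat C^{(\ell)}$ be the empirical covariance of batch $\ell$, and define

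$$h_0=C^{1/2}w,\qquad v_\ell=C_{t_\ell}^{-1}h_\ell,\qquad h_{\ell+1}=(C-\widehat C^{(\ell)})v_\ell,\qquad a_\ell=\|C_{t_\ell}^{-1/2}h_\ell\|_K .$$

We have $a_0\le\|w\|_K$. Since batch $\ell$ is independent of $h_\ell$,
$$\mathbb E[a_{\ell+1}^2\mid h_\ell]\le\mathcal N_\infty(t_\ell)\|v_\ell\|_\rho^2/k_\ell\le a_\ell^2/16 .$$

Next, $h_\ell=\widehat C^{(\ell)}v_\ell+t_\ell v_\ell+h_{\ell+1}$, and the first term lies in $\mathcal H_S$. Since $t_\ell\ge\lambda$ and $t_p\ge\|C\|$, we have $\|v_\ell\|_\lambda\le a_\ell$ and $\|h_p\|_\lambda\le2t_pa_p$. Hence $\|(I-\Pi_S)h_0\|_\lambda\le2\sum_{\ell\le p}t_\ell a_\ell$. By Minkowski's inequality, its root mean square is at most $2A\varepsilon\|w\|_K\sum_\ell2^{-\ell}$. ■

To study the mean residual, let $T:W^{-\beta/2}\to W^{\beta/2}$ be a positive symmetric isomorphism. Define the positive operator $\Gamma_S(T)$ on $L^2_{\rho_X}$ by

$$\langle g,\Gamma_S(T)g\rangle_\rho=\min_{\nu\in\operatorname{span}\{\delta_x:\,x\in S\}}\langle g-\nu,T(g-\nu)\rangle . \tag{7}$$

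This is the posterior covariance of a Gaussian process with covariance $T$ observed on $S$.

Take $F=L^2+\lambda L$ and $\bar\Gamma=\mathbb E\,\Gamma_S(F)$. Since $\langle g-\nu,F(g-\nu)\rangle=\|L(g-\nu)\|_\lambda^2$, the minimizer for $T=F$ satisfies $L\nu=\Pi_SLg$. Polarization gives $\Gamma_S(F)g=F(g-\nu)$. Together with Lemma 15, this yields

$$\mathbb E(I-\Pi_S)Lg=L_\lambda^{-1}\bar\Gamma g,\qquad\|\bar\Gamma\|\lesssim\varepsilon^2, \tag{8}$$

where $\|\bar\Gamma\|$ is the operator norm on $L^2_{\rho_X}$. To control $L_\lambda^{-1}\bar\Gamma g$ uniformly in $\lambda$, we need $\beta$ derivatives of $\bar\Gamma g$. The next lemma supplies them.

**Lemma 16 (The mean covariance preserves smoothness)** *For every $s\ge0$, we have $\|\bar\Gamma\|_{W^s\to W^s}\le c_s\|\bar\Gamma\|$, with $c_s$ independent of $M$ and $\lambda$.*

**Proof** By interpolation it suffices to treat an integer $s=k\geq1$.

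*Step 1: flows.* There are finitely many smooth vector fields $Z_i$ that preserve $\rho_X$ and span every tangent space. To construct them, let $p$ be the density in local coordinates. For $d=1$, use $p^{-1}\partial$ on the circle. For $d\ge2$, take indices $a\ne b$ and a compactly supported $\chi$ that equals $x_b$ near a given point. The field $p^{-1}\big((\partial_b\chi)\partial_a-(\partial_a\chi)\partial_b\big)$ preserves $\rho_X$ and equals $p^{-1}\partial_a$ near that point. Compactness gives a finite family.

Fix one of these fields $Z$, with flow $\varphi_t$, and let $U_tg=g\circ\varphi_t$. The group $U_t$ is unitary on $L^2_{\rho_X}$, and $U_t\delta_x=\delta_{\varphi_{-t}(x)}$. Put $L(t)=U_tLU_{-t}$ and $F(t)=L(t)^2+\lambda L(t)$. By (7),
$$U_t\Gamma_S(F)U_{-t}=\Gamma_{\varphi_{-t}(S)}(F(t)).$$
The sets $\varphi_{-t}(S)$ and $S$ have the same law, so

$$U_t\bar\Gamma=\Phi(t)U_t,\qquad\Phi(t):=\mathbb E\,\Gamma_S(F(t)). \tag{9}$$

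In $\Phi(t)$, only the kernel depends on $t$.

*Step 2: derivatives of the kernel.* The $j$-th derivative of $L(t)$ is $U_t\operatorname{ad}_Z^j(L)U_{-t}$, where $\operatorname{ad}_Z=[Z,\cdot\,]$. Commutation with a vector field does not increase the order of a pseudodifferential operator. Also, $U_t$ is bounded on each $W^a$, locally uniformly in $t$. By Taylor's formula, $L(t):W^a\to W^{a+\beta}$ is therefore smooth in operator norm.

Put $Y(t)=L^{-1}L(t)$, and consider the contractions $E_1=(LL_\lambda^{-1})^{1/2}$ and $E_2=(\lambda L_\lambda^{-1})^{1/2}$. Then

$$B(t):=F^{-1/2}F(t)F^{-1/2}=E_1Y(t)Y(t)^*E_1+E_2\,L^{-1/2}L(t)L^{-1/2}E_2 .$$

Thus $B(t)$ is a smooth family of bounded operators on $L^2_{\rho_X}$, with derivative bounds independent of $\lambda$. Since $B(0)=I$, there is $t_0>0$, independent of $\lambda$, such that $B(t)\succeq\frac12I$ for $|t|\le t_0$.

*Step 3: derivatives of the covariance.* Let $P$ be the orthogonal projection of $L^2_{\rho_X}$ onto $\operatorname{span}\{F^{1/2}\delta_x:x\in S\}$, and let $Q=I-P$. Solving the minimization (7) gives

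$$\Gamma_S(F(t))=F^{1/2}Q\,\Sigma_S(t)\,QF^{1/2},\qquad\Sigma_S=B-BP(PBP+Q)^{-1}PB .$$

For $|t|\le t_0$, the inverse has norm at most 2. So each derivative of $\Sigma_S$ is bounded uniformly in $S$ and $\lambda$, and we may differentiate under the expectation. Moreover $\|QF^{1/2}g\|_\rho^2=\langle g,\Gamma_S(F)g\rangle_\rho$. For $j\le k$, the Cauchy–Schwarz inequality gives

$$|\langle g',\Phi^{(j)}(0)g\rangle_\rho|\lesssim\mathbb E\big[\|QF^{1/2}g'\|_\rho\|QF^{1/2}g\|_\rho\big]\le\|\bar\Gamma\|\,\|g'\|_\rho\|g\|_\rho .$$

*Step 4: conclusion.* For $g\in W^k$, the map $t\mapsto\Phi(t)U_tg$ is $k$ times differentiable in $L^2_{\rho_X}$. Differentiating (9) at zero yields

$$Z^k\bar\Gamma g=\sum_{j=0}^k\binom kj\Phi^{(j)}(0)Z^{k-j}g,\qquad\text{so}\qquad\|Z^k\bar\Gamma g\|_\rho\lesssim\|\bar\Gamma\|\,\|g\|_{W^k}.$$

The operator $\sum_iZ_i^{2k}$ is elliptic, because the fields span. Elliptic regularity gives $\|u\|_{W^k}\lesssim\|u\|_\rho+\sum_i\|Z_i^ku\|_\rho$ whenever the right side is finite. Apply this to $u=\bar\Gamma g$. ■

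**Proof of Theorem 9(a).** First let $\lambda>0$. Write $h=L(u'+u'')$, where $u'$ and $u''$ are the spectral parts of $L^{r-1}g$ on $\{L\ge\varepsilon\}$ and $\{L<\varepsilon\}$. Then
$$\|L^{-1}u'\|_\rho\le\varepsilon^{r-2}\|g\|_\rho,\qquad\|u''\|_\rho\le\varepsilon^{r-1}\|g\|_\rho.$$
By (8) and Lemma 16 with $s=\beta$,
$$\|\mathbb E(I-\Pi_S)Lu'\|_\rho\le\|L^{-1}\bar\Gamma u'\|_\rho\lesssim\varepsilon^2\|L^{-1}u'\|_\rho\le\varepsilon^r\|g\|_\rho .$$
By Lemma 15, the contribution of $u''$ is $\lesssim\varepsilon\|u''\|_\rho\le\varepsilon^r\|g\|_\rho$. The case $\lambda=0$ follows by dominated convergence, since $\mathcal H_S$ is finite-dimensional. ■

**Proof of Theorem 9(b).** We use the bump construction familiar from quadrature lower bounds. Write $h=Lg$. If $v$ is smooth and vanishes on $S$, then $L^{-1}v$ is orthogonal to $\mathcal H_S$ in $L^2_{\rho_X}$. Hence

$$\operatorname{dist}_\rho(h,\mathcal H_S)\ge\langle g,v\rangle_\rho/\|L^{-1}v\|_\rho . \tag{10}$$

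Choose a coordinate cube $[0,1]^d$ on which $\tilde g=gp$ is nonzero in $L^2$, where $p$ is the density in these coordinates. Divide it into $k^d$ equal cubes $Q_i$. Fix $\psi\in C_c^\infty((0,1)^d)$ with integral 1, and let $\psi_i$ be its rescaled copy on $Q_i$, of the same height. Put $a_i=k^d\int\tilde g\psi_i$.

The step functions $\sum_ia_i1_{Q_i}$ converge to $\tilde g$ in $L^2$ as $k\to\infty$. Indeed, the maps defining them are uniformly bounded on $L^2$ and converge on continuous functions. Choose $k_0$ so that the error is at most $\|\tilde g\|_2/4$ for $k\ge k_0$. Choose $\eta>0$ so that $\|\tilde g1_E\|_2\le\|\tilde g\|_2/4$ whenever $|E|\le\eta$.

Take $k=\lceil\max\{k_0,(M/\eta)^{1/d}\}\rceil$, and let $I$ index the cubes whose interiors miss $S$. The other cubes have total volume at most $\eta$, so
$$a:=\Big(k^{-d}\sum_{i\in I}a_i^2\Big)^{1/2}\ge\|\tilde g\|_2/2 .$$
For $v=\sum_{i\in I}a_i\psi_i$ we have $\langle g,v\rangle_\rho=a^2$. Disjointness of the supports gives $\|v\|_{W^s}\lesssim k^sa$ for integer $s$, and interpolation gives the same for $s=\beta$. So the right side of (10) is $\gtrsim k^{-\beta}a\gtrsim M^{-1/\gamma}$. ■

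#### A.2.2 Estimate for sample variance

**Lemma 17** *(a) For any kernel and any label-independent choice of centers, $\theta_\lambda\le c_0$ implies $\mathbb E\|\widehat f-\widetilde f\|_\rho^2\lesssim(1+\mathbb E|S|)/n$.*

*(b) Under Assumption 5 and uniform sampling, there is a constant $A\geq1$ with the following property. If $k\ge1$ is an integer with $M\ge Ak$, $n\ge Ak\log(2k)$ and $\lambda\le k^{-1/\gamma}$, then $\mathbb E\|\widehat f-\widetilde f\|_\rho^2\gtrsim k/n$.*

**Proof** Let $P$ be the $\mathcal H$-orthogonal projection onto $\mathcal H_S$. Let $(\hat s_i,\phi_i)$ be the orthonormal eigenpairs of $P\widehat CP$ on $\mathcal H_S$. Condition on the inputs and the centers. The second moment of $\|\widehat f-\widetilde f\|_\rho$ then lies between $\sigma_0^2V/n$ and $\sigma^2V/n$, where

$$V=\sum_i\frac{\hat s_i\,\langle\phi_i,C\phi_i\rangle_K}{(\hat s_i+\lambda)^2}.$$

(a) On $\Omega_\lambda$, (6) bounds each summand by 2. We always have $V\le\operatorname{Tr}(C)/\lambda\le1/\lambda$. Now apply Lemma 14.

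(b) Lemma 15, applied with the parameter $M^{-1/\gamma}$ in place of $\lambda$, gives
$$\mathbb E\,C^{1/2}(I-P)C^{1/2}\preceq c\,M^{-1/\gamma}I .$$
Compress $C^{1/2}(I-P)C^{1/2}$ to the span of the top $2k$ eigenvectors of $C$. For large $A$, the expected trace of this compression is at most $ks_{2k}/8$. With probability at least $3/4$, the trace is at most $ks_{2k}/2$. The compression is then at most $s_{2k}/2$ on some $k$-dimensional subspace. On this event $C^{1/2}PC^{1/2}$, and hence $PCP$, has $k$ eigenvalues of size at least $3t$, where $t=s_{2k}/6$.

For large $A$ we also have $\theta_t\le c_0$. So with probability at least $1/2$, both this event and $\Omega_t$ occur. Then
$$(C-tI)/2\preceq\widehat C\preceq(3C+tI)/2.$$
The left inequality shows that at least $k$ of the $\hat s_i$ are $\ge t$. For these indices, the right inequality gives $\langle\phi_i,C\phi_i\rangle_K\ge\hat s_i/3$. Therefore $V\ge kt^2/(3(t+\lambda)^2)\gtrsim k$. ■

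#### A.2.3 Estimate for empirical error

The next lemma accounts for the fact that the centers are themselves training points.

**Lemma 18** *Under Assumption 3, if $\theta=\theta_\lambda\le c_0$, then*
$$\mathbb E\|\widetilde f-f_\rho\|_\rho^2\lesssim\varepsilon^2,\qquad\mathbb E\|\widetilde f-f_S\|_\rho\lesssim\sqrt\theta\,\varepsilon .$$
*If also $M\le\lambda^{-\gamma}$, then $\|\mathbb E(\widetilde f-f_S)\|_\rho\lesssim\theta\varepsilon$.*

**Proof** Put $w=C_\lambda^{1/2}(\widetilde f-f_S)$, $z=C_\lambda^{1/2}(f_\rho-f_S)$ and $\Delta=\Delta_\lambda$. Note that $\|h\|_\rho\le\|C_\lambda^{1/2}h\|_K=\|h\|_\lambda$. We have $\|f_\rho-f_\lambda\|_\lambda\le\lambda R$ and $\|L^{-1}f_\lambda\|_\rho\le R$, so Lemma 15 gives $\mathbb E\|z\|_K^2\lesssim\varepsilon^2$. Also $\|z\|_K\lesssim1$ always.

For $v\in\mathcal H_S$, the normal equations are
$$\langle\widehat C_\lambda\widetilde f,v\rangle_K=\langle\widehat Cf_\rho,v\rangle_K,\qquad\langle C_\lambda f_S,v\rangle_K=\langle Cf_\rho,v\rangle_K.$$
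Let $P$ be the orthogonal projection of $\mathcal H$ onto $C_\lambda^{1/2}\mathcal H_S$. Subtracting the two equations gives

$$w=P\Delta z-P\Delta w. \tag{11}$$

On $\Omega_\lambda$, this implies $\|w\|_K\le2\|\Delta\|\|z\|_K\le\|z\|_K$. We always have $I+\Delta\succeq\frac\lambda2I$ and $\|\Delta\|\le1/\lambda$, hence $\|w\|_K\lesssim\lambda^{-2}$. By Lemma 14, $\Omega_\lambda^c$ contributes $\mathcal O(\theta\lambda^4)$ to each expectation in the next display. Cauchy–Schwarz on $\Omega_\lambda$ then gives

$$\mathbb E\|w\|_K^2\lesssim\varepsilon^2,\qquad\mathbb E\|w\|_K\lesssim\sqrt\theta\,\varepsilon,\qquad\mathbb E\|\Delta w\|_K\lesssim\theta\varepsilon .$$

The last bound uses $\mathbb E\|\Delta\|^4\lesssim\theta^2$, which follows from the tail bound in the proof of Lemma 14. This proves the first two claims.

By (11), it remains to bound $\mathbb E[P\Delta z]$. Condition on the sampled indices, and let $k\le M$ be the number of them that belong to $D_1$. Both $P$ and $z$ depend only on $S$, and the other $n-k$ local inputs are independent of $S$. So $\Delta$ may be replaced by $\Delta'=\mathbb E[\Delta\mid S]$. This is $k/n$ times the analogue of $\Delta$ formed from those $k$ points, and is zero if $k=0$. Lemma 14 with sample size $k$ gives
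$$\mathbb E\|\Delta'\|^2\lesssim k\theta/n+\theta^2\lesssim\theta^2,$$
because $k\le\lambda^{-\gamma}$. Hence $\|\mathbb E[P\Delta z]\|_K\lesssim\theta\varepsilon$. ■

#### A.2.4 Estimate for approximation error

**Lemma 19** *Under Assumption 3, if $f_\rho\ne0$, then $\langle f_\rho,f_\rho-f_S\rangle_\rho\gtrsim\lambda+M^{-2/\gamma}$ for every set $S$ of at most $M$ points.*

**Proof** The normal equation for $f_S$ gives
$$\langle f_\rho,f_\rho-f_S\rangle_\rho=\|f_\rho-f_S\|_\rho^2+\lambda\|f_S\|_K^2.$$
This is $\gtrsim M^{-2/\gamma}$ by Theorem 9(b). It is also at least the minimum of the same objective over $\mathcal H$, which equals $\lambda\langle f_\rho,L_\lambda^{-1}f_\rho\rangle_\rho\ge\lambda\|f_\rho\|_\rho^2/2$. ■

### A.3 Proofs of Main Results for Uniform Sampling

**Proof of Lemma 8.** Given the inputs and the centers, the differences $\widehat f_j-\widetilde f_j$ are independent and centered. This gives the first term of (2). The noise-free average is the mean of $q$ independent copies of $\widetilde F$, and $\mathbb E\widetilde F=\mathbb E\widetilde f$. This gives the other two terms. Finally, (3) follows from Jensen's inequality and $\widetilde F\in\mathcal H_S$. ■

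**Proof of Theorem 10.** Here $\varepsilon\le2M^{-1/\gamma}$.

(a) The sample variance is $\lesssim M/N$ by Lemma 17(a). The group error is $\lesssim\varepsilon^2/q$ by (3) and Lemma 18. Since $f_\lambda=L^r(LL_\lambda^{-1}g)$, Lemma 18 and Theorem 9(a) give

$$\|b\|_\rho\le\|\mathbb E(\widetilde f-f_S)\|_\rho+\|\mathbb E\,\Pi_Sf_\lambda-f_\lambda\|_\rho+\|f_\lambda-f_\rho\|_\rho\lesssim\theta\varepsilon+\varepsilon^r+\lambda .$$

Substitute these bounds into (2).

(b) The upper bound follows from (a). For the lower bound, note that $\theta\varepsilon\le2cM^{-2/\gamma}$. For small $c$, Lemmas 18 and 19 therefore give
$$\|f_\rho\|_\rho\|b\|_\rho\ge-\langle f_\rho,b\rangle_\rho\gtrsim\lambda+M^{-2/\gamma}.$$
By (2) and (3), $\mathcal R\ge\|b\|_\rho^2$. By (3) and Theorem 9(b), $\mathcal R\gtrsim M^{-2/\gamma}/q$.

If $M\ge A$, apply Lemma 17(b) with $k=\lfloor M/A\rfloor$. This is allowed because $\theta\le1$ implies $n\ge M\log(2M)$, and it gives $\mathcal R\gtrsim M/N$. If $M<A$, then $M/N\lesssim M^{-4/\gamma}$ and there is nothing more to prove. ■

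**Proof of Theorem 11.** Put $k_*=(N/q)^{\gamma/(2+\gamma)}\geq1$ and $\tau=k_*^{-1/\gamma}$. The claimed lower bound equals $k_*/N=\tau^2/q$. The condition on $m$ reads $n\ge c^{-1}k_*\log N$. Let $A$ be the constant of Lemma 17(b).

*Case 1: $M\le Ak_*$.* By Lemma 8 and Theorem 9(b), $\mathcal R\gtrsim M^{-2/\gamma}/q\gtrsim\tau^2/q$.

*Case 2: $M>Ak_*$ and $\lambda\le\tau$.* For small $c$, Lemma 17(b) applies with $k=\lfloor k_*\rfloor$. Hence $\mathcal R\gtrsim k_*/N$.

*Case 3: $M>Ak_*$ and $\lambda>\tau$.* Now $\varepsilon\le2\lambda$ and $\theta_\lambda\le\theta_\tau\le2c$. By Lemma 18, $\mathbb E\|\widetilde f-f_S\|_\rho\lesssim\sqrt c\,\lambda$. For small $c$, Lemma 19 then gives $\|b\|_\rho\gtrsim\lambda$. Hence $\mathcal R\ge\|b\|_\rho^2\gtrsim\tau^2\ge\tau^2/q$. ■

**Proof of Corollary 12.** For the upper bound, choose

$$\lambda=N^{-\frac r{2r+\gamma}},\qquad M=\Big\lfloor\max\big\{N^{\frac\gamma{2r+\gamma}},(N/q)^{\frac\gamma{2+\gamma}}\big\}\Big\rfloor .$$

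Then $M\le N^{\gamma/(2+\gamma)}\le\lambda^{-\gamma}$. Condition (4) gives $\theta\lesssim c\,N^{-(r-1)/(2r+\gamma)}$, and in particular $M\le n$ for small $c$. In Theorem 10(a), the terms $\lambda^2$, $M^{-2r/\gamma}$ and $\theta^2M^{-2/\gamma}$ are all $\lesssim N^{-2r/(2r+\gamma)}$. The terms $M/N$ and $M^{-2/\gamma}/q$ are bounded by a constant times the claimed rate.

For the lower bound, $N^{-2r/(2r+\gamma)}$ is the minimax rate over the source class when $s_i\asymp i^{-1/\gamma}$ and the noise is Gaussian (Blanchard and Mücke, 2018). The second term follows from Theorem 11, applied to one fixed nonzero target. That theorem applies because the exponent in (4) is at most $2/(2+\gamma)$. Comparing the two terms gives the threshold for $q$. ■

### A.4 Proof of the Main Result for Data-Dependent Sampling

**Proof of Theorem 13.** Identify $f_\rho$ with $f=C^{r-1/2}w\in\mathcal H$, where $\|w\|_K\le R$. The upper bound on $m$ gives $n\gtrsim\mu^{-r-\gamma}$. With $\alpha=1$, we get $\theta_\lambda\lesssim\mu^\gamma\log(2/\lambda)\le c_0$ for large $N$.

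We always have $\|\widetilde f\|_K^2\le R^2/\lambda$. By Lemma 14, $\Omega_\lambda^c$ therefore contributes $\mathcal O(\lambda^7)$ to both $\|b\|_\rho$ and $\mathbb E\|\widetilde f-f\|_\rho^2$. On $\Omega_\lambda$, (6) gives, for $s\ge\lambda$ and $h\in\mathcal H$,

$$\|h\|_\rho^2\le2\|\widehat C_s^{1/2}h\|_K^2,\qquad\|\widehat C_s^{-1/2}h\|_K^2\le2\|C_s^{-1/2}h\|_K^2,\qquad\|\widehat C_s^{-1/2}f\|_K^2\le2R^2. \tag{12}$$

*The mean projection.* The matrix $\mathbf A$ in (5) is the Gram matrix of the vectors $\phi_i=\widehat C_\lambda^{1/2}K_{x_i}/(\mu\sqrt n)$. They satisfy $\sum_i\phi_i\otimes\phi_i=B/\mu^2$, where $B=\widehat C\widehat C_\lambda$. Let $P_J$ be the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in J\}$. Adjoining a vector $v$ and summing Gram determinants over all subsets gives

$$\sum_J\det(\mathbf A_{JJ})\big(1+\|(I-P_J)v\|_K^2\big)=\det(I+B/\mu^2+v\otimes v).$$

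The rank-one determinant formula now yields the known identity (Dereziński et al., 2020)

$$\mathbb E_JP_J=B(B+\mu^2I)^{-1}. \tag{13}$$

Let $f^\circ=\widehat C_\lambda^{-1}\widehat Cf$ be the noise-free local KRR estimator. Completing the square in (1) gives $\widehat C_\lambda^{1/2}\widetilde f=P_J\widehat C_\lambda^{1/2}f^\circ$.

*Estimate the sample variance.* Since $\lambda\le\mu$, we have
$$\frac{t(t+\lambda)}{t(t+\lambda)+\mu^2}\le\frac43\cdot\frac t{t+\mu}\qquad(t\ge0).$$
Take traces in (13) and use the concavity of $T\mapsto\operatorname{Tr}\,T(T+\mu I)^{-1}$. This gives $\mathbb E|J|\le\frac43\mathcal N(\mu)\lesssim\mu^{-\gamma}$. By Lemma 17(a), the sample variance is $\lesssim\mu^{-\gamma}/N=\mu^{2r}$.

*Estimate the group error.* By (13) and spectral calculus,

$$\mathbb E_J\|\widehat C_\lambda^{1/2}(\widetilde f-f^\circ)\|_K^2\le2\mu^2\|\widehat C_\mu^{-1/2}f\|_K^2,\qquad\|\widehat C_\lambda^{1/2}(f^\circ-f)\|_K=\lambda\|\widehat C_\lambda^{-1/2}f\|_K .$$

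By (12), the group error is $\lesssim\mu^2/m$. The lower bound on $m$ makes this $\lesssim\mu^{2r}$.

*Estimate the bias.* By (13), $f-\mathbb E_J\widetilde f=\psi(\widehat C)f$, where

$$0\le\psi(t)=\frac{\lambda t+\mu^2}{t^2+\lambda t+\mu^2}\le\frac{2\lambda}{t+\mu}+\frac{2\mu^2}{(t+\mu)^2}.$$

On $\Omega_\lambda$, (12) gives $\|\psi(\widehat C)f\|_\rho\lesssim\lambda+\mu^2\|\widehat C_\mu^{-3/2}f\|_K$. Put $h=C_\mu^{-1}f$, so that $f=\widehat C_\mu h+(C-\widehat C)h$. Then

$$\|\widehat C_\mu^{-3/2}f\|_K\lesssim\|C_\mu^{-3/2}f\|_K+\mu^{-1}\|C_\mu^{-1/2}(C-\widehat C)h\|_K .$$

The first term is at most $R\mu^{r-2}$. For the second, note that $\|h\|_\infty^2\le\|h\|_K^2\le R^2\mu^{\min(2r-3,0)}\le R^2\mu^{r-2}$. Therefore

$$\mathbb E\|C_\mu^{-1/2}(C-\widehat C)h\|_K^2\le\mathcal N(\mu)\|h\|_\infty^2/n\lesssim\mu^{2r-2}.$$

It follows that $\|b\|_\rho\lesssim\mu^r$. The proof of Lemma 8 applies unchanged to the rule (5), and gives $\mathcal R\lesssim\mu^{2r}$. ■
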